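\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{A Single Chain Argument for\\ Two Complete Exchange Mechanisms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Kitahara and Uno proposed Chain Serial Dictatorship (C-SD) and Two-Stage Serial Dictatorship (T-SD) for markets in which nobody may keep its endowment. They proved that, with strict preferences and any fixed assignment partition and priority order, both mechanisms are strategy-proof, respect improvement, and are efficient relative to the partition. We give a simpler proof. On each group of the partition, the two stages of T-SD collapse into one chain of the kind that defines C-SD. A single inequality for such chains then yields both incentive properties for both mechanisms.
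\end{abstract}

\noindent\textbf{Keywords:} One-sided matching, Complete exchange, Serial dictatorship, Respecting improvement, Strategy-proofness

\medskip
\noindent\textbf{JEL Classification:} C78, D47, D82

\section{Introduction}

An organization that rotates its staff may require every division to give up its worker and accept another. The rule it uses should not reward a division for misreporting its preferences (strategy-proofness). Nor should it penalize a division whose worker becomes more attractive to others (respecting improvement).

\citet{KU} achieve both goals by splitting the divisions into groups and giving each group a pool of workers owned by other groups. Their main result is that two mechanisms built on such an \emph{assignment partition} have both incentive properties and are efficient relative to the partition. Their proof checks each incentive property for each mechanism in turn. This suggests a question:
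\begin{itemize}
\item \emph{Can one argument replace all four verifications?}
\end{itemize}
It can, because the second mechanism is, group by group, a variant of the first. An example shows how.

Six divisions have priority in the order $1,\dots,6$, and division $i$ owns worker $i$. Divisions $1,2,3$ choose among workers $4,5,6$, and divisions $4,5,6$ choose among workers $1,2,3$. Everyone prefers workers with higher numbers. We write $i\to w$ when division $i$ takes worker $w$.

\paragraph{Chain Serial Dictatorship (C-SD)}
Division 1 starts, and each pick hands the turn to the owner of the worker taken:
\[
1\to6,\quad 6\to3,\quad 3\to5,\quad 5\to2,\quad 2\to4,\quad 4\to1.
\]

\paragraph{Two-Stage Serial Dictatorship (T-SD)}
The divisions first nominate workers in priority order. They then make binding picks in the order in which their own workers were nominated:
\begin{align*}
\text{Stage 1:}\quad & 1\to6,\quad 2\to5,\quad 3\to4,\quad 4\to3,\quad 5\to2,\quad 6\to1;\\
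\text{Stage 2:}\quad & 6\to3,\quad 5\to2,\quad 4\to1,\quad \mathbf{3\to6},\quad \mathbf{2\to5},\quad \mathbf{1\to4}.
\end{align*}

Now run the chain again with two changes. Move divisions $1,2,3$ to the bottom of the priority order, and let only these three gain the turn when their workers are taken. The result is
\[
4\to3,\quad \mathbf{3\to6},\quad 5\to2,\quad \mathbf{2\to5},\quad 6\to1,\quad \mathbf{1\to4}.
\]
In this single pass, divisions $4,5,6$ make their nominations, while divisions $1,2,3$ receive their final T-SD assignments.

\paragraph{Our Contribution}
We reprove Theorems 4.1 and 4.2 of \citet{KU} in full generality. Apart from the usual efficiency argument, the proof has two ingredients.

First, the coincidence in the example holds for every group, partition, priority order and profile (Lemma~\ref{lem:rep}). T-SD therefore needs no incentive analysis of its own.

Second, one inequality for chains (Lemma~\ref{lem:ineq}) contains both incentive properties. We prove it by stopping the chain when a given division or its worker is first involved.

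The original proof passes through an endogenous-order form, a predecessor preservation lemma with three hypotheses, and two corollaries. It then verifies those hypotheses four times, twice by way of a monotonicity claim about selection times. We use none of these intermediate results, and we compare two preference profiles only once.

\paragraph{Limitations and Scope}
The model, the mechanisms and the two theorems are due to Kitahara and Uno. As in their theorems, the partition is given and efficiency is relative to it. We do not revisit their results on the existence of partitions or on market-wide efficiency, or their applications.

\paragraph{Related Literature}
The underlying market is that of \citet{SS}. Respecting improvement originates with \citet{BS}, and \citet{BKKV} established it for top trading cycles. \citet{E} derives it in housing markets from individual rationality, strategy-proofness and non-bossiness. That route is closed here, since complete exchange rules out individual rationality.

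The efficiency argument for serial dictatorship is standard; see, for example, \citet{Sv}. So is the observation that a chooser cannot affect the options it faces when turns are determined by earlier choices, as in the sequential dictatorships of \citet{P}. The device of moving an owner to the front of a queue comes from \citet{AS}, although there the request that triggers the move is tentative.

The closest work is \citet{KU} itself, whose proof is the only earlier one known to us. To show that C-SD respects improvement, they run the chain at two profiles and examine the first divergence. Lemma~\ref{lem:ineq} adapts that idea, concluding directly from the set of available workers and covering misreports at the same time. The new step is the representation of T-SD by chains.

\section{Assignment Problems}

Let $N=\{1,\dots,n\}$ be the set of divisions and $X=N$ the set of workers, where worker $i$ initially belongs to division $i$. A profile $\succ$ lists a strict ranking $\succ_i$ of $X$ for each division $i$. We write $x\succeq_i y$ if $x\succ_i y$ or $x=y$. An \textbf{assignment} is a bijection $\mu:N\to X$, written $i\mapsto\mu_i$. A \textbf{mechanism} $f$ selects an assignment $f(\succ)$ at every profile.

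\begin{definition}[Complete Exchange (CE)]
A mechanism $f$ satisfies \textbf{CE} if $f_i(\succ)\ne i$ for all $i$ and $\succ$.
\end{definition}

\begin{definition}[Respecting Improvement (RI)]\label{def:RI}
A profile $\succ$ is an \textbf{improvement for $i$} over $\succ'$ if ${\succ_i}={\succ'_i}$ and, for all divisions $j\ne i$ and workers $x,y\ne i$,
\[
\text{(a)}\quad x\succ_j y\iff x\succ'_j y,
\qquad\qquad
\text{(b)}\quad i\succ'_j x\implies i\succ_j x.
\]
A mechanism $f$ satisfies \textbf{RI} if $f_i(\succ)\succeq_i f_i(\succ')$ for all such $i$, $\succ$ and $\succ'$.
\end{definition}

\begin{definition}[Strategy-proofness (SP)]
A mechanism $f$ satisfies \textbf{SP} if $f_i(\succ)\succeq_i f_i(\succ'_i,\succ_{-i})$ for all $i$, $\succ$ and $\succ'_i$.
\end{definition}

\section{Complete Exchange Mechanisms}

\subsection{Assignment Partition and Efficiency}

\begin{definition}[Assignment Partition]
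An \textbf{assignment partition} $(N_k,X_k)_{k=1}^K$ splits $N$ into groups $N_k$ and $X$ into pools $X_k$ so that, for every $k$, $N_k\cap X_k=\emptyset$ (\emph{separation}) and $|N_k|=|X_k|$ (\emph{balance}).
\end{definition}

Fix an assignment partition and a strict priority order $\triangleright$ on $N$. Let $g(i)$ be the index of the group containing division $i$. An assignment $\mu$ is \emph{feasible} if $\mu_i\in X_{g(i)}$ for all $i$.

\begin{definition}[Efficiency under Assignment Partition (EAP)]
A mechanism $f$ satisfies \textbf{EAP} if, at every profile $\succ$, the assignment $f(\succ)$ is feasible and no other feasible assignment $\nu$ has $\nu_i\succeq_i f_i(\succ)$ for all $i$.
\end{definition}

We say that division $i$ \emph{picks} when it takes its favorite among the workers of $X_{g(i)}$ not yet taken. Suppose that the divisions pick once each, in any order. By balance, each finds a worker left, so the outcome is a feasible assignment. By separation, no division keeps its worker. Both mechanisms below are therefore well defined and satisfy CE.

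\subsection{The Two Mechanisms}

\begin{definition}[Chain Serial Dictatorship]\label{def:C}
The division with the highest priority picks first. After worker $w$ is taken, division $w$ picks next, unless it has already picked. In that case the next to pick is the highest-priority division still waiting. The resulting assignment is $f^C(\succ)$.
\end{definition}

\begin{definition}[Two-Stage Serial Dictatorship]
In Stage 1, the divisions pick in the order $\triangleright$. The workers taken, $w_1,\dots,w_n$ in sequence, are the \emph{nominations}. In Stage 2, all workers are made available again, and divisions $w_1,\dots,w_n$ pick in that order. The assignment from Stage 2 is $f^T(\succ)$.
\end{definition}

\section{Properties of the Two Mechanisms}

The following results of \citet{KU} hold for every assignment partition and every priority order.

\begin{theorem}\label{thm:C}
The mechanism $f^C$ satisfies SP, RI and EAP.
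\end{theorem}

\begin{theorem}\label{thm:T}
The mechanism $f^T$ satisfies SP, RI and EAP.
\end{theorem}

We prove them together, by establishing an inequality for chains and then writing both mechanisms in terms of chains.

\subsection{Restricted Chains}

\begin{definition}[$S$-Chain]
Given $S\subseteq N$, form a queue with the divisions of $N\setminus S$ ahead of those of $S$, each part ordered by $\triangleright$. Repeat the following until the queue is empty:
\begin{enumerate}
\item The division at the front picks a worker $w$ and leaves.
\item If division $w$ belongs to $S$ and is still in the queue, it jumps to the front.
\end{enumerate}
This procedure is the \textbf{$S$-chain}, and its outcome is denoted by $\varphi^S(\succ)$.
\end{definition}

In the next lemma, passing from $\succ$ to $\succ'$ may change the report of division $i$ arbitrarily and may lower worker $i$ in the other rankings.

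\begin{lemma}[Chain Inequality]\label{lem:ineq}
Let $i\in S$, and suppose that
\begin{equation}\label{eq:star}
x\succ_j y\implies x\succ'_j y\qquad\text{for all } j\ne i,\ x\ne i \text{ and } y\in X.
\end{equation}
Then $\varphi^S_i(\succ)\succeq_i\varphi^S_i(\succ')$.
\end{lemma}

\begin{proof}
Run the $S$-chain at $\succ$, and pause just before the first pick that is made by division $i$ or takes worker $i$. Let $A$ be the set of workers then left in $X_{g(i)}$.

At $\succ$, division $i$ receives its favorite worker in $A$. Indeed, either it picks now, or another division takes worker $i$, who is outside $A$ by separation, and division $i$ jumps to the front.

At $\succ'$, division $i$ receives some worker in $A$. Indeed, in each pick before the pause a division $j\ne i$ took a worker $x\ne i$, and by \eqref{eq:star} it takes $x$ from the same set at $\succ'$. Past picks determine both the queue and the available workers. By induction, the chain at $\succ'$ therefore opens with these same picks, after which division $i$ is still waiting and its pool has shrunk to $A$.
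\end{proof}

\subsection{Verification for C-SD and T-SD}

\begin{lemma}[Chain Representation]\label{lem:rep}
At every profile, $f^C=\varphi^N$, and $f^T_i=\varphi^{N_k}_i$ for every $k$ and every $i\in N_k$.
\end{lemma}

\begin{proof}
The first identity restates Definition~\ref{def:C}. For the second, run the $N_k$-chain. Call the divisions of $N_k$ \emph{insiders} and all others \emph{outsiders}. Insiders pick from $X_k$ and outsiders from $X\setminus X_k$, so neither side depletes the pools of the other.

Outsiders never jump. Hence they pick in the order $\triangleright$, and their picks are their Stage 1 nominations.

By separation, each insider's worker is taken by an outsider. Until this happens the insider waits behind all remaining outsiders, and once it happens the insider picks immediately. Hence insiders pick in the order in which their workers are nominated, and their picks are those of Stage 2.
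\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:C} and~\ref{thm:T}]
Let $f$ be $f^C$ or $f^T$.

\textbf{SP and RI:} Fix a division $i$. By Lemma~\ref{lem:rep}, $f_i=\varphi^S_i$ for a set $S\ni i$ that does not depend on the profile. By Lemma~\ref{lem:ineq}, condition \eqref{eq:star} therefore implies $f_i(\succ)\succeq_i f_i(\succ')$. The condition holds trivially when ${\succ'}=(\succ'_i,\succ_{-i})$, which gives SP. It also holds when $\succ$ is an improvement for $i$ over $\succ'$: in Definition~\ref{def:RI}, use (a) if $y\ne i$ and the contrapositive of (b) if $y=i$. This gives RI.

\textbf{EAP:} Let $\mu=f(\succ)$, and let $\nu$ be a feasible assignment that differs from $\mu$ on some group $N_k$. The members of $N_k$ obtain their workers under $\mu$ by picking from $X_k$ one after another. Let $i$ be the first of them with $\nu_i\ne\mu_i$. Each earlier member $j$ took $\mu_j=\nu_j\ne\nu_i$, so $\nu_i$ was available to $i$. Thus $\mu_i\succ_i\nu_i$.
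\end{proof}

\begin{remark}[Intermediate Mechanisms]\label{rem:mix}
Fix any sets $S_k$ with $N_k\subseteq S_k\subseteq N$, and put $f_i=\varphi^{S_k}_i$ for $i\in N_k$. The outcome is a feasible assignment, because $\varphi^{S_k}(\succ)$ maps $N_k$ onto $X_k$. The preceding proof applies unchanged, so $f$ satisfies SP, RI and EAP. C-SD and T-SD are the two extreme choices, $S_k=N$ and $S_k=N_k$.
\end{remark}

\section{Conclusion}

Under a fixed assignment partition, C-SD and T-SD have their incentive properties for the same reason. Each division's assignment comes from a chain in which it picks no later than immediately after its own worker is taken. Neither a misreport nor a fall in that worker's standing can give it an option that it did not already have. The same reason covers the intermediate mechanisms of Remark~\ref{rem:mix}, whose welfare comparison we leave for future work.

\end{document}
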